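# HOW FAR ARE LINEAR TRANSFORMERS FROM RIDGE? A GAP FORMULA FOR EVERY SPECTRUM, DIMENSION, AND NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In in-context regression, one linear-attention layer applies a fixed matrix to the input-output cross-moment, whereas ridge regression also uses the realized feature covariance. Recent work finds the rates of the resulting risk gap, and the signs of its bias and variance parts, for isotropic features in the proportional limit. We determine the gap at finite sample size and for an arbitrary spectrum. When the standardized principal components are i.i.d. with a finite sixth moment, the gap is an explicit spectral quantity plus a kurtosis term. The error, measured relative to that quantity, vanishes with the context length $n$, uniformly over dimension, spectrum, and noise level. It is $O(1/n)$ whenever the signal-to-noise ratio is bounded or the predicted gap is small relative to the ridge risk. This rate and the moment condition are both sharp. The formula gives necessary and sufficient conditions for near ridge-optimality. We also prove, at every sample size, that the squared bias removed by ridge lies between one and four times the gap, and that both constants are best possible.

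## 1 INTRODUCTION

Transformers can fit a regression task from demonstrations in the prompt, an ability known as in-context learning (ICL; Garg et al., 2022). For one linear-attention layer, the optimal rule is a single preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024). Optimally tuned ridge regression is the best rule that is linear in the labels. The difference $\Delta$ between their risks measures the value of adapting to the realized covariance.

Anonymous (2027) studies $\Delta$ for isotropic features when the dimension $d$ and the context length $n$ diverge with $d/n\to\gamma$, at a fixed signal-to-noise ratio $\nu$. Theorem 6.2 of that paper says that ridge has smaller limiting squared bias and larger limiting variance. Its Theorem 6.3 says that the limiting gap has order $\gamma$, $\gamma^{-2}$, and $\nu^4$ as $\gamma\to0$, $\gamma\to\infty$, and $\nu\to0$, respectively. These results leave open the size of the gap for other spectra, and when $d$ and $n$ are not proportional.

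We strengthen both theorems. Section 4 gives an exact integral representation of $\Delta$, which yields **sharp finite-sample bounds on its components**. Section 5 contains the main result, a **uniform formula for the gap** (Theorem 5.1). The three regimes above then become instances of one criterion: the gap is negligible relative to the label variance exactly when the normalized estimation variance of the attention rule is negligible.

The main difficulty is cancellation. For isotropic features with $d=n^{10}$, both risks have order one while their difference has order $n^{-18}$. Every error term must therefore be controlled on the scale of the difference.

## 2 RELATED WORK

Besides Anonymous (2027), the closest work is Wu et al. (2024). For Gaussian features with any covariance, they compute the optimal attention risk exactly. At bounded signal-to-noise ratio, they show that the attention and ridge excess risks agree up to constant factors. Such a comparison does not determine the difference of the risks. Li et al. (2024) treat correlated designs, and Lu et al. (2025) derive proportional asymptotics for linear attention.

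The fixed-point equation we use for ridge is classical (Tse & Hanly, 1999; Dobriban & Wager, 2018). Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) prove dimension-free approximations of ridge risk. Their errors are relative to the risk or its components and can greatly exceed $\Delta$. Stark & Dörnemann (2026) give quantitative approximations under fourth-moment conditions. Kurtosis corrections to expected resolvents are known in the proportional regime (Najim & Yao, 2016). To our knowledge, no earlier result controls the attention-to-ridge gap uniformly on its own scale.

Our leave-one-out and martingale arguments follow standard random-matrix practice (Bai & Silverstein, 2010). Treating the spectral tail as a regularizer is an idea of Bartlett et al. (2020). The size-biased spectral measures behind Theorem 4.1 extend a device in the proof of Theorem 6.2 of Anonymous (2027).

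## 3 MODEL AND BACKGROUND

The prompt contains features $\bar X=[x^{(1)}\cdots x^{(n)}]\in\mathbb R^{d\times n}$, labels $\bar Y\in\mathbb R^{1\times n}$, and a query $x^{(n+1)}$.

**Assumption 3.1** (Data). The labels are $y^{(h)}=w^\top x^{(h)}+\sigma\epsilon^{(h)}$. The task vector $w$, the noise scale $\sigma>0$, the features, and the noises are mutually independent, and:

1. The features are i.i.d., with $C=\mathbb E[xx^\top]\succ0$ and $\mathbb E\|x\|^4<\infty$.
2. The noises are i.i.d. with mean zero and unit variance, and $\xi:=\mathbb E\sigma^2<\infty$.
3. $\mathbb E[ww^\top]=I_d$.

A general task second moment $\Omega\succ0$ reduces to item 3 through $x\mapsto\Omega^{1/2}x$. Write $c_1\ge\dots\ge c_d$ for the eigenvalues of $C$, and let $\nu=\operatorname{Tr}C/\xi$.

**Assumption 3.2** (Principal components). In an eigenbasis of $C$, $x_i=\sqrt{c_i}\,z_i$. The $z_i$ are i.i.d. with mean zero, unit variance, $\mathbb Ez_i^4=\kappa$, and $\mathbb Ez_i^6\le M$.

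This covers centered Gaussian features with any covariance, and it allows skewed and discrete coordinates.

**Estimators.** The risk of $\hat w$ is $L=\xi+\mathbb E[(\hat w-w)^\top C(\hat w-w)]$. Its variance is $V=\mathbb E\operatorname{Tr}[C\operatorname{Cov}(\hat w\mid w,\sigma,\bar X)]$, and its squared bias is $L-\xi-V$. We compare
$$\hat w_{\rm lin}=W^*\bar X\bar Y^\top,\qquad \hat w_{\rm ridge}=(\bar X\bar X^\top+\xi I_d)^{-1}\bar X\bar Y^\top,$$
where $W^*$ minimizes the risk over deterministic matrices. The first rule is optimal for one linear-attention layer in two settings of Anonymous (2027): the isotropic model with vanishing first and third task moments (Proposition 3.2), and centrally symmetric features and tasks with finite fourth moments (Proposition F.2).

**The gap.** Define
$$\Delta=L_{\rm lin}-L_{\rm ridge},\qquad \Delta_V=V_{\rm lin}-V_{\rm ridge},\qquad \Delta_{B^2}=\Delta-\Delta_V.$$
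When these quantities are viewed as functions of $\xi$, both rules are retuned at each $\xi$. Proofs are in the appendices.

## 4 BIAS AND VARIANCE OF THE GAP AT FINITE SAMPLE SIZE

Let $F=\mathbb E[\|x\|^2xx^\top]$. The next result requires that $F$ commute with $C$. This holds for every isotropic law, even with dependent coordinates, and for every law with independent centered principal components.

**Theorem 4.1** (Risk-gap representation). *Under Assumption 3.1, suppose $CF=FC$. For every $n,d\ge1$ there is a function $\omega\ge0$, not depending on $\xi$, such that*
$$\Delta=\int_0^\infty\frac{\omega(u)\,du}{(u+\xi)^3},\qquad \Delta_V=\xi\,\partial_\xi\Delta=-3\xi\int_0^\infty\frac{\omega(u)\,du}{(u+\xi)^4}.\tag{1}$$
*Hence, unless $\Delta$ vanishes identically,*
$$0<-\Delta_V<3\Delta,\qquad \Delta<\Delta_{B^2}<4\Delta .$$
*In that case the ratio $-\Delta_V/\Delta$ tends to $0$ as $\xi\to0$. If $\mathbb E\|x\|^6<\infty$, it tends to $3$ as $\xi\to\infty$.*

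The weak-signal proportions $(\Delta,\Delta_{B^2},\Delta_V)\propto(1,4,-3)$ found by Anonymous (2027) are therefore extremal. The extra variance of ridge never cancels more than three quarters of its bias reduction.

The representation also explains an observation made for one configuration in Appendix G.8 of that paper. Let $\mathcal I_\bullet=L_\bullet(\xi)-\mathbb E L_\bullet(\sigma^2)$ be the mean gain from tuning a rule to each task's own noise level.

**Corollary 4.2** (Noise information is worth more to ridge). *Under the hypotheses of Theorem 4.1, $\mathcal I_{\rm ridge}\ge \mathcal I_{\rm lin}$. The inequality is strict if $\Delta>0$ and $\sigma$ is nonconstant.*

The commutation hypothesis cannot simply be removed.

**Proposition 4.3** (Reversal of the variance sign). *There is a centrally symmetric, finitely supported feature law on $\mathbb R^2$ for which $\Delta_V>0$ at $n=1$ and $\xi=2$.*

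## 5 TRANSFORMER VERSUS RIDGE AT EVERY SPECTRUM

### 5.1 Deterministic benchmarks

Define
$$\phi(s)=\xi+\sum_i\frac{c_is}{nc_i+s},\qquad \ell_0=\xi+\operatorname{Tr}C,\qquad \ell_1=\phi(\ell_0),\qquad \ell_2=\phi(\ell_1).$$
Here $\ell_0$ is the risk of predicting zero. Since $\phi(s)/s$ decreases strictly from $\infty$ to $0$, the map $\phi$ has a unique positive fixed point $\ell$, and $\xi<\ell<\ell_2<\ell_1<\ell_0$. The number $\ell$ is the usual deterministic approximation of ridge risk. Set
$$a_i=\frac{nc_i}{nc_i+\ell},\qquad \rho=\phi'(\ell)=\frac1n\sum_ia_i^2,\qquad \Lambda=\frac1n\sum_ic_ia_i^3,$$
$$\Gamma=\ell_1-\ell=\Big(\sum_i\frac{nc_i^2}{nc_i+\ell}\Big)\Big(\sum_j\frac{nc_j^2}{(nc_j+\ell)(nc_j+\ell_0)}\Big).\tag{2}$$
The product form follows from $\Gamma=\phi(\ell_0)-\phi(\ell)$ and $\ell_0-\ell=\sum_ic_ia_i$.

### 5.2 The gap formula

**Theorem 5.1** (Uniform adaptation gap). *There are absolute constants $\alpha\in(0,1)$ and $\beta\ge1$, and constants $K,\rho_0>0$ depending only on $M$, with the following property. Under Assumptions 3.1 and 3.2, for all $n,d\ge1$, every spectrum, and every $\xi>0$,*
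$$\big|\Delta-\bar\Delta\big|\le K\varepsilon\,\Gamma,\qquad \bar\Delta:=\Gamma+(\kappa-2)\Lambda,\tag{3}$$
*where*
$$\varepsilon=\begin{cases}1/n,&\rho\le\rho_0,\\ \min\{n^{-\alpha},\ (\ell/\xi)^\beta/n\},&\rho>\rho_0.\end{cases}$$
*The components satisfy*
$$\big|\Delta_V-\xi\partial_\xi\bar\Delta\big|+\big|\Delta_{B^2}-(\bar\Delta-\xi\partial_\xi\bar\Delta)\big|\le K\sqrt\varepsilon\,\Gamma.\tag{4}$$

In all cases $\varepsilon\le n^{-\alpha}$. Because $\ell/\xi\le1+\nu$, the rate is $1/n$ at bounded signal-to-noise ratio. Because $\rho^2\le2\Gamma/\ell$ (Lemma B.1), it is also $1/n$ at every noise level once $\Gamma/\ell$ is small. The kurtosis term obeys $\Lambda\le(1+1/n)\Gamma$, and it contributes at leading order when a few eigenvalues dominate.

**Proposition 5.2** (Sharpness). *Fix $n$, $d$, and the spectrum, and let $\xi\to\infty$.*

1. *For Gaussian features, $\Delta/\bar\Delta$ converges to a number in $[1+1/n,\,1+3/n]$.*
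2. *If Assumption 3.2 holds except that $\mathbb Ez_i^6=\infty$, then $\Delta/\Gamma\to\infty$.*

Thus the rate $1/n$ cannot be improved. Four moments suffice for the proportional limit, but a uniform statement needs six.

Let $\Delta_{\rm adapt}(\gamma,\nu)$ be the limiting normalized gap of Anonymous (2027). It equals
$$\Delta_{\rm adapt}(\gamma,\nu)=\frac{\nu\gamma(1+\nu)}{\gamma(1+\nu)+\nu}-e,\qquad e>0,\quad e^2+(1-\nu+\nu/\gamma)e=\nu.\tag{5}$$

**Corollary 5.3** (Isotropic features). *Under the assumptions of Theorem 5.1, if $C$ is a multiple of the identity, then*
$$\Delta=\xi\,\Delta_{\rm adapt}(d/n,\nu)\Big(1+\frac{\kappa-2}{d}+O(\varepsilon)\Big).$$
*For every spectrum, $\Gamma\le\xi\sup_{\gamma>0}\Delta_{\rm adapt}(\gamma,\nu)$.*

The three expansions of $\Delta_{\rm adapt}$ in Anonymous (2027, Theorem 6.3) therefore describe the actual gap whenever $\min(n,d)\to\infty$. For example, at fixed $\nu$ we have $\Delta\sim\xi\nu^4(1+\nu)^{-3}(n/d)^2$ however quickly $d/n$ diverges. At fixed $d$, the limiting formula misses the factor $1+(\kappa-2)/d$. Table 1 shows the effect of the kurtosis term.

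**Table 1:** Gaussian features with $n=20$ and $\nu=\xi=1$. The last row is the difference of the Monte Carlo risks in Table 12 of Anonymous (2027).

| $d$ | 2 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| Proportional formula $\Gamma$ | 0.068 | 0.097 | 0.086 | 0.049 | 0.019 |
| Theorem 5.1, $\Gamma+\Lambda$ | 0.104 | 0.120 | 0.096 | 0.051 | 0.020 |
| Reported simulation | 0.099 | 0.123 | 0.097 | 0.056 | 0.021 |

### 5.3 When the gap is small

Up to constants, no fixed-point equation needs to be solved. Let
$$v=\phi'(\ell_0)=\sum_i\frac{nc_i^2}{(nc_i+\ell_0)^2}.$$

**Corollary 5.4** (Criteria for near ridge-optimality). *Under Assumptions 3.1 and 3.2, fix a coordinate law with $\kappa>1$. For $n\ge n_0(M,\kappa)$, with constants depending only on $\kappa$,*
$$\Delta\asymp\ell_1-\ell_2 .$$
*Along any sequence of dimensions, spectra, and noise levels with $n\to\infty$:*

1. *$\Delta/\ell_0\to0$ if and only if $v\to0$.*
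2. *$L_{\rm ridge}/L_{\rm lin}\to1$ if and only if $\ell_2/\ell_1\to1$.*
3. *$(L_{\rm ridge}-\xi)/(L_{\rm lin}-\xi)\to1$ if and only if $(\ell_2-\xi)/(\ell_1-\xi)\to1$.*

The two-sided bound needs $\kappa>1$, since a single Rademacher feature has $\Delta=0$.

By (7) below, $V_{\rm lin}/\xi=v(1+O(1/n))$. Under isotropy, $v=\nu^2\gamma/\{\gamma(1+\nu)+\nu\}^2$ with $\gamma=d/n$, which vanishes in the data-rich, highly overparameterized, and weak-signal regimes. Its square is the task-noise dispersion coefficient of Anonymous (2027, Proposition 5.1). The two limitations studied in that paper are therefore small under the same condition.

## 6 LIMITATIONS AND FUTURE WORK

The results concern the population optimum of one linear-attention layer. They do not address training, depth, or softmax attention. Theorem 5.1 needs independent principal components, so it excludes ReLU random features. When $\rho>\rho_0$ and the noise is far below the ridge risk, we obtain only the rate $n^{-\alpha}$, with an exponent we have not optimized. We leave open whether $1/n$ holds there as well.

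## AI USE STATEMENT

An AI system derived the results and wrote this paper. No new simulations were run.

## A PROOFS FOR SECTION 4

### A.1 Proofs of Theorem 4.1 and Corollary 4.2

*Step 1: exact risks.* Let $S=\bar X\bar X^\top$. If $\hat w=W\bar X\bar Y^\top$ with $W$ a function of $\bar X$, averaging over $w$ and the noise gives
$$L=\ell_0-2\,\mathbb E\operatorname{Tr}(CWS)+\mathbb E\operatorname{Tr}\{CW(S^2+\xi S)W^\top\},\qquad V=\xi\,\mathbb E\operatorname{Tr}(CWSW^\top).\tag{6}$$
Thus $W^*=\mathbb ES\,(\mathbb ES^2+\xi\mathbb ES)^{-1}$, where $\mathbb ES=nC$ and $\mathbb ES^2=nF+n(n-1)C^2$.

Choose an orthonormal basis that diagonalizes $C$ and $F$. Define probability measures $\mu_i$ on $(0,\infty)$ by
$$\int g\,d\mu_i=\frac{\mathbb E[Sg(S)]_{ii}}{nc_i}.$$
The mean of $\mu_i$ is $m_i=(n-1)c_i+F_{ii}/c_i$, and $W^*=\operatorname{diag}\{(m_i+\xi)^{-1}\}$. Equation (6) gives
$$L_{\rm lin}=\ell_0-\sum_i\frac{nc_i^2}{m_i+\xi},\qquad V_{\rm lin}=\xi\sum_i\frac{nc_i^2}{(m_i+\xi)^2},\tag{7}$$
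$$L_{\rm ridge}=\ell_0-\sum_inc_i^2\int\frac{d\mu_i(s)}{s+\xi},\qquad V_{\rm ridge}=\xi\sum_inc_i^2\int\frac{d\mu_i(s)}{(s+\xi)^2}.$$
Under Assumption 3.2, $F$ is diagonal and $m_i+\xi=(n+\kappa-2)c_i+\ell_0$.

*Step 2: the representation.* Put
$$\omega(u)=2\sum_inc_i^2\Big\{\int(s-u)_+\,d\mu_i(s)-(m_i-u)_+\Big\},$$
which is nonnegative by Jensen's inequality. Apply the formula
$$g(s)=g(0)+g'(0)s+\int_0^\infty g''(u)(s-u)_+\,du$$
to $g(s)=(s+\xi)^{-1}$ and $g(s)=(s+\xi)^{-2}$. The affine terms cancel in the differences, and Tonelli's theorem gives (1). The strict inequalities follow from $0<\xi/(u+\xi)<1$ for $u>0$.

*Step 3: the limits.* Since $\Delta\le\operatorname{Tr}C$, monotone convergence gives $\int\omega(u)u^{-3}du<\infty$. Dominated convergence then gives $\Delta_V\to0$ as $\xi\to0$, while $\Delta$ increases. As $\xi\to\infty$, monotone convergence gives
$$\lim\xi^3\Delta=\lim\frac{-\xi^3\Delta_V}{3}=\int_0^\infty\omega(u)\,du=\sum_inc_i^2\operatorname{Var}(\mu_i).\tag{8}$$
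This is finite exactly when $\mathbb E\operatorname{Tr}S^3<\infty$, that is, when $\mathbb E\|x\|^6<\infty$.

Finally, $\mathcal I_{\rm ridge}-\mathcal I_{\rm lin}=\mathbb E\Delta(\sigma^2)-\Delta(\xi)$. By (1), $\Delta$ is zero or strictly convex, which proves the corollary. ∎

### A.2 Proof of Proposition 4.3

The construction uses the failure of operator convexity of $s\mapsto s^{-2}$. Let
$$J=\begin{pmatrix}3&2&1\\2&3&2\\1&2&3\end{pmatrix}\succ0,\qquad C=\operatorname{diag}(\delta,\delta^2),$$
and write $[\cdot]$ for the upper-left $2\times2$ block. Let $s_1,s_2,s_3$ be the eigenvalues of $J$. Let $u_l\in\mathbb R^2$ consist of the first two coordinates of the corresponding orthonormal eigenvectors. None of the $u_l$ is zero.

Give the two points $\pm\sqrt{s_l}\,C^{1/2}u_l/\|C^{1/2}u_l\|$ equal masses that sum to $\|C^{1/2}u_l\|^2/s_l$. For small $\delta$ these masses total less than one, and we put the remainder at the origin. Then
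$$\mathbb E[xx^\top g(\|x\|^2)]=C^{1/2}[g(J)]C^{1/2}$$
for every $g$. With $n=1$, equation (6) gives
$$\Delta_V=\xi\operatorname{Tr}\Big(C^2\big\{([J]+\xi I)^{-2}-[(J+\xi I)^{-2}]\big\}\Big).$$
At $\xi=2$, the first columns of $([J]+2I)^{-1}$ and $(J+2I)^{-1}$ are $(5,-2)^\top/21$ and $(21,-8,-1)^\top/88$. Hence
$$\Delta_V=2\delta^2\Big(\frac{29}{441}-\frac{506}{7744}+O(\delta^2)\Big),$$
which is positive for small $\delta$. ∎

## B PROOFS FOR SECTION 5

Throughout, $K$ depends only on $M$ and may change from line to line. The risks, and also $\ell,\ell_j,\Gamma,\Lambda$, are homogeneous of degree one in $(c,\xi)$. We may therefore normalize any one of them.

### B.1 Deterministic estimates

**Lemma B.1.** *The following hold.*

1. *$\sum_ia_i=n(1-\xi/\ell)$ and $1-\rho=\xi/\ell+n^{-1}\sum_ia_i(1-a_i)$.*
2. *$\ell\rho^2\le2\Gamma$ and $\Lambda\le(1+1/n)\Gamma$.*
3. *$\ell_1-\ell_2\le\Gamma\le3(\ell_1-\ell_2)$ and $\ell/(1-\rho)\le3\ell_1$.*
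4. *As functions of $\xi$, $\ell'=1/(1-\rho)\le\ell/\xi$, $\ \xi^2|\ell''|\le2\ell$, and $0<\ell_1'\le2$. The quantities $\ell/\xi$, $\rho$, and $\Gamma$ are nonincreasing.*

*Proof.* Item 1 restates $\ell=\phi(\ell)$.

*Item 2.* Let $D=\ell_0-\ell=\sum_jc_ja_j$. Then
$$\Gamma=\sum_i\Gamma_i,\qquad \Gamma_i=\frac{c_ia_iD}{nc_i+\ell+D}.\tag{9}$$
Since $c_j\ge\ell a_j/n$, we have $D\ge\ell\rho$. Therefore
$$\Gamma_i=\frac{a_i^2}{n}\,\frac{D(nc_i+\ell)}{nc_i+\ell+D}\ge\frac{a_i^2}{n}\,\frac{D\ell}{\ell+D}\ge\frac{a_i^2}{n}\,\frac{\ell\rho}{2}.$$
Using instead $D\ge c_ia_i=(nc_i+\ell)a_i^2/n$ gives $\Gamma_i\ge c_ia_i^3/(n+1)$. Sum both bounds over $i$.

*Item 3.* Let the random variable $s$ equal $nc_i$ with probability $a_i/n$, and $0$ with probability $\xi/\ell$. Put $b=s/(s+\ell_0)$, $\bar b=\mathbb Eb$, and $\lambda=\ell_1/\ell_0<1$.

Since $a_i\le1$, we have $\mathbb Es\le\ell_0$ and $\bar b\le\lambda$. Jensen's inequality also gives $\bar b\le1/2$. The function $s/(s+\ell_1)=b/\{b+\lambda(1-b)\}$ is concave in $b$, so
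$$\frac{\ell_2-\ell}{\ell_1-\ell}=\mathbb E\frac{s}{s+\ell_1}\le\frac{\bar b}{\bar b+\lambda(1-\bar b)}\le\frac1{2-\bar b}\le\frac23 .$$
This proves the first claim. For the second,
$$\frac{1-\rho}{\ell}=\mathbb E\frac1{s+\ell}\ge\mathbb E\frac1{s+\ell_1}\ge\frac1{3\ell_1}.$$

*Item 4.* Implicit differentiation gives $\ell'=1/(1-\rho)$ and $\ell''=\phi''(\ell)/(1-\rho)^3$. By item 1, $1-\rho\ge\xi/\ell$ and
$$\ell|\phi''(\ell)|=\frac2n\sum_ia_i^2(1-a_i)\le2(1-\rho).$$
These imply the bounds on $\ell'$ and $\ell''$. Also $\ell_1'=1+\phi'(\ell_0)\le2$. The monotonicity claims follow from $0<\ell'\le\ell/\xi$ and (2). ∎

### B.2 Risk of linear attention

**Lemma B.2.** *Let $T=\ell n^{-2}\sum_ia_i^3$. Then*
$$|L_{\rm lin}-\ell_1-(\kappa-2)(\Lambda+T)|\le K\Gamma/n.$$

*Proof.* Since $\kappa\ge1$ and $c_i\le\ell_0$, we have $m_i+\xi\ge(nc_i+\ell_0)/2$. Expanding (7) gives
$$L_{\rm lin}=\ell_1+(\kappa-2)\sum_i\frac{nc_i^3}{(nc_i+\ell_0)^2}+O\Big(\sum_i\frac{nc_i^4}{(nc_i+\ell_0)^3}\Big).$$
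The last sum is at most $\Lambda/n\le2\Gamma/n$. In the first sum, replacing $\ell_0$ by $\ell$ changes the $i$th term by at most
$$\frac{2nc_i^3D}{(nc_i+\ell)^2(nc_i+\ell_0)}\le\frac{2\Gamma_i}{n}.$$
The resulting term is $c_ia_i^2/n=c_ia_i^3/n+\ell a_i^3/n^2$. ∎

### B.3 Risk of ridge under a conditioning hypothesis

Let $\mathbf z_i\in\mathbb R^n$ collect the $i$th standardized coordinate of the $n$ demonstrations. Define
$$A=\xi I_n+\sum_jc_j\mathbf z_j\mathbf z_j^\top,\qquad H=A^{-1},\qquad H_i=(A-c_i\mathbf z_i\mathbf z_i^\top)^{-1},$$
$$t=\operatorname{Tr}H,\qquad t_i=\operatorname{Tr}H_i,\qquad q_i=\mathbf z_i^\top H_i\mathbf z_i,\qquad f_i(q)=\frac{c_iq}{1+c_iq}.$$
The matrix $H_i$ is independent of $\mathbf z_i$, and $H_i\succeq H$. By the Sherman–Morrison formula, $[S(S+\xi I)^{-1}]_{ii}=c_i\mathbf z_i^\top H\mathbf z_i=f_i(q_i)$. Consequently
$$L_{\rm ridge}=\ell_0-\sum_ic_i\,\mathbb Ef_i(q_i),\qquad n=\xi t+\sum_if_i(q_i),\tag{10}$$
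$$\|H_i-H\|_F=t_i-t=\frac{c_i\mathbf z_i^\top H_i^2\mathbf z_i}{1+c_iq_i}\le\|H_i\|f_i(q_i).\tag{11}$$
Here $\|\cdot\|$ is the operator norm. For a random scalar or matrix $U$, write $\|U\|_{L^p}=(\mathbb E\|U\|_F^p)^{1/p}$.

We use three standard facts.

- **Burkholder's inequality.** For Hilbert-valued martingale differences and $p\ge2$, $\|\sum_jU_j\|_{L^p}^2\le K_p\sum_j\|U_j\|_{L^p}^2$.
- **Rosenthal's inequality.** For independent centered scalars and $p\ge2$, $\mathbb E|\sum_jU_j|^p\le K_p\{(\sum_j\mathbb EU_j^2)^{p/2}+\sum_j\mathbb E|U_j|^p\}$.
- **Quadratic forms.** For a deterministic symmetric $U$,
$$\operatorname{Var}(\mathbf z_i^\top U\mathbf z_i)=(\kappa-1)\sum_hU_{hh}^2+2\sum_{h\ne h'}U_{hh'}^2,\qquad \|\mathbf z_i^\top U\mathbf z_i-\operatorname{Tr}U\|_{L^3}\le K\|U\|_F.\tag{12}$$
The inequality follows from Lemma B.26 of Bai & Silverstein (2010) with $p=3$.

**Proposition B.3.** *Let $B\ge1$. Suppose that $1-\rho\ge1/B$ and that $\mathbb E\|H_i\|^8\le(B/\ell)^8$ for every $i$. Then, for an absolute constant $\beta\ge1$,*
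$$|L_{\rm ridge}-\ell-(\kappa-2)T|\le KB^\beta\,\Gamma/n,\qquad |\ell\,\mathbb Et-n|\le KB^\beta .$$

*Proof.* Normalize $\ell=1$, so that $f_i(n)=a_i$ and $n=\xi n+\sum_ia_i$. In this proof, $\lesssim$ and $O(\cdot)$ hide $K$ times an absolute power of $B$. Put
$$r=\Big(\sum_ja_j^2\Big)^{1/2}=\sqrt{n\rho},\qquad\text{so that}\qquad \max(a_i,\rho)\le r\le\sqrt n .$$

*Step 1: fluctuations.* Concavity gives $f_i(q)\le\min\{1,a_i(1+q/n)\}$, and $q_i\le\|H_i\|\|\mathbf z_i\|^2$. By (11) and independence,
$$\mathbb E(t_i-t)^3+\mathbb E(t_i-t)^4\le\mathbb E\big[(\|H_i\|^3+\|H_i\|^4)f_i(q_i)^3\big]\lesssim a_i^3.$$
Reveal the $\mathbf z_j$ one at a time, and let $\mathbb E_j$ be the expectation given the first $j$ of them. The $j$th martingale difference of $H$ is $(\mathbb E_j-\mathbb E_{j-1})(H-H_j)$, and likewise for $t$. Burkholder's inequality gives
$$\|t-\mathbb Et\|_{L^3}+\|H-\mathbb EH\|_{L^3}\lesssim r,\qquad \|t-\mathbb Et\|_{L^4}^2\lesssim\sum_ja_j^{3/2}\le n.$$
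Together with (12), this yields $\operatorname{Var}(q_i)=\operatorname{Var}(t_i)+\mathbb E\operatorname{Var}(q_i\mid H_i)\lesssim n$.

*Step 2: the mean trace.* Let $m=\mathbb Et$, so $m\le Bn$. By Step 1, $0\le\mathbb Eq_i-m\lesssim a_i$. In the second identity of (10), bound each $f_i$ by its tangent at $n$, which has slope $a_i(1-a_i)/n$. Lemma B.1(1) gives
$$0\le(1-\rho)(m-n)+O(\rho),$$
so $n-m\lesssim\rho$.

For the other direction, suppose $m>n$. Apply the identity
$$f_i(q)=f_i(s)+f_i'(s)(q-s)-\frac{c_i^2(q-s)^2}{(1+c_is)^2(1+c_iq)}$$
at $s=\mathbb Eq_i\ge m$. It gives $\mathbb Ef_i(q_i)\ge f_i(m)-a_i^2\operatorname{Var}(q_i)/n^2$. Hence, by (10),
$$\rho\gtrsim\xi m+\sum_if_i(m)-n=(m-n)\Big\{\xi+\sum_i\frac{c_i}{(1+nc_i)(1+mc_i)}\Big\}\ge(m-n)\frac nm(1-\rho).$$
We conclude that
$$|m-n|\lesssim\rho,\qquad \|t_i-n\|_{L^3}\lesssim r,\qquad \|t_i-n\|_{L^4}\lesssim\sqrt n.\tag{13}$$
This proves the second assertion of the proposition.

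*Step 3: the mean resolvent.* We show that $\|\mathbb EH-I\|_F\lesssim r$.

Suppose $r\ge1/2$. The matrix $\mathbb EH$ is invariant under permutations of the demonstrations. It therefore has an eigenvalue $\lambda_1\in[0,B]$ on the constant vector and a single eigenvalue $\lambda_2$ on its orthogonal complement. By (13), $(n-1)|\lambda_2-1|\lesssim1$. Thus $\|\mathbb EH-I\|_F\lesssim1\le2r$.

Suppose $r<1/2$. Then $c_j\le2a_j/n$ for every $j$, and $\ell_0-1=\sum_jc_ja_j\le2\rho$. Thus
$$\mathbb E\|A-I\|_F^2=n(\ell_0-1)^2+\sum_jc_j^2\,\mathbb E\|\mathbf z_j\mathbf z_j^\top-I\|_F^2\lesssim r^2.$$
The claim follows from $H-I=H(I-A)$ and the Cauchy–Schwarz inequality.

Combining the claim with Step 1 gives
$$\|H_i-I\|_{L^3}\lesssim r.\tag{14}$$

*Step 4: moments of one quadratic form.* Fix $i$, and drop it from $a,c,f,q,\mathbf z$. Let $u=q-n$ and $g(u)=\min\{u^4/n,|u|^3\}$. We claim that
$$\mathbb Eu^2=(\kappa-1)n+O(r+r^2),\qquad |\mathbb Eu^3|\lesssim n(1+r),\qquad \mathbb Eg(u)\lesssim n.\tag{15}$$
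The first estimate follows from (12)–(14) and the identity
$$\sum_h(H_i)_{hh}^2=n+2(t_i-n)+\sum_h\{(H_i)_{hh}-1\}^2 .$$

For the second, write $u=(\|\mathbf z\|^2-n)+\mathbf z^\top(H_i-I)\mathbf z$. The first summand has third moment $O(n)$ and $L^3$ norm $O(\sqrt n)$. The second has $L^3$ norm $O(r)$ by (12)–(14). Expand the cube and apply Hölder's inequality.

For the third, split the entries of $\mathbf z$ as $z_h^2-1=\zeta_h+\zeta_h'$. The two parts are the centered versions of $z_h^2\mathbf 1\{z_h^2\le n\}$ and $z_h^2\mathbf 1\{z_h^2>n\}$. The sixth-moment bound gives
$$\mathbb E\zeta_h^2\le K,\qquad \mathbb E\zeta_h^4\le Kn,\qquad \mathbb E\zeta_h'^2\le K/n,\qquad \mathbb E|\zeta_h'|^3\le K.$$
Now
$$u=(t_i-n)+\sum_{h\ne h'}(H_i)_{hh'}z_hz_{h'}+\sum_h(H_i)_{hh}\zeta_h+\sum_h(H_i)_{hh}\zeta_h'.$$
The first term has fourth moment $O(n^2)$ by (13). For the others, condition on $H_i$. Two applications of Burkholder's inequality bound the fourth moment of the second term by $K\mathbb E\|H_i\|_F^4\lesssim n^2$. By Rosenthal's inequality, the third term has fourth moment $O(n^2)$ and the last has absolute third moment $O(n)$. Since $g(u_1+\dots+u_4)\le4^4\sum_lg(u_l)$, claim (15) follows. In particular, $\mathbb P(q<n/2)\lesssim n^{-2}$.

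*Step 5: the first moment.* We show that $\mathbb Eu=a+O(\rho)$. Put $b=a/n=c/(1+nc)$ and $Q=\mathbf z^\top(H_i^2-H_i)\mathbf z$. We have
$$\operatorname{Tr}(H_i^2-H_i)=t_i-n+\|H_i-I\|_F^2,\qquad \|H_i^2-H_i\|_F\le\|H_i\|\|H_i-I\|_F,$$
so $\mathbb E|Q|\lesssim r+r^2$. Since $1+cq=(1+nc)(1+bu)$, equation (11) becomes
$$t_i-t-a-(1-a)bu=\frac{bQ-(1-a)b^2u^2}{1+bu}.\tag{16}$$

Let $\mathcal E=\{q<n/2\}$ if $a>1/2$, and let $\mathcal E$ be empty otherwise. Outside $\mathcal E$ we have $1+bu\ge1/2$. The contribution of $\mathcal E^c$ to the expectation of (16) is therefore $O(b(r+r^2)+b^2n)=O(\rho)$, because $a\le\min(1,r)$.

On $\mathcal E$, the left side of (16) is at most $\|H_i\|+2$ in absolute value. By Cauchy–Schwarz, its contribution is $O(1/n)$. This is $O(\rho)$, because $a>1/2$ forces $\rho>1/(4n)$.

Finally, $b|\mathbb Eu|\lesssim ar/n\le\rho$ by (13). Thus $\mathbb E(t_i-t)=a+O(\rho)$, and $\mathbb Eu=\mathbb E(t_i-t)+m-n=a+O(\rho)$.

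*Step 6: expansion of the risk.* The following identity is exact:
$$cf(q)=ca+b^2u-b^3u^2+b^4u^3-b^4\frac{cu^4}{1+cq}.$$
We have $c/(1+cq)\le\min\{c,1/q\}$ and $-n\le u\le q$. Hence the last term is at most $b^4(1+nc)g(u)=cb^3g(u)$ in absolute value.

Insert (15) and Step 5. The errors from the second and third moments are $O(b^2\rho)$, since $a(r+r^2)\le2r^2$ and $a^2(1+r)\le2r^2$. Therefore
$$c\,\mathbb Ef(q)=ca-(\kappa-2)\frac{a^3}{n^2}+O\Big(\frac{a^2\rho+ca^3}{n^2}\Big).$$
Sum over $i$ in (10) and use $\ell_0-\sum_ic_ia_i=1$. This gives
$$L_{\rm ridge}=1+(\kappa-2)T+O\big((\rho^2+\Lambda)/n\big).$$
By Lemma B.1(2), the error is $O(\Gamma/n)$. ∎

### B.4 Proof of Theorem 5.1

Whenever Proposition B.3 applies, subtracting its expansion from that of Lemma B.2 cancels $T$ and gives
$$|\Delta-\bar\Delta|\le KB^\beta\Gamma/n.\tag{17}$$
The choice $B=\ell/\xi$ is always admissible, by $\|H_i\|\le1/\xi$ and Lemma B.1(1). This proves the bound with $(\ell/\xi)^\beta/n$. Steps 1–3 remove the dependence on $\ell/\xi$.

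*Step 1: conditioning when $\rho$ is small.* We use the following consequence of the main theorem of Oliveira (2016). Let $U_1,\dots,U_N\in\mathbb R^n$ be i.i.d., with $\mathbb EU_1U_1^\top=I$ and $\mathbb E(e^\top U_1)^4\le\kappa'$ for every unit vector $e$. If $N\ge K'\kappa'n$, where $K'$ is absolute, then $\sum_jU_jU_j^\top\succeq(N/2)I$ with probability at least $1-e^{-n}$.

This applies to the $\mathbf z_j$ with $\kappa'=\max(3,\kappa)$. Fix an integer $K_0=K_0(M)\ge1$ such that $N=K_0n$ suffices, and set $\rho_0=1/(4K_0)$.

Suppose $\rho\le\rho_0$, normalize $\ell=1$, and put $c_j=a_j=0$ for $j>d$. By Cauchy–Schwarz, $n^{-1}\sum_{j\le N}a_j\le\sqrt{K_0\rho}\le1/2$. Since $a_j/n\le c_j$, Lemma B.1(1) gives $\xi+\sum_{j>N}c_j\ge1/2$. For $j>N$ we have $a_j\le\sqrt{\rho/K_0}\le1/2$, and so $c_j\le2a_j/n$. The weights $\pi_l=Nc_{lN+1}$, $l\ge1$, thus satisfy
$$\xi+\Pi\ge\tfrac12,\quad\text{where }\Pi=\sum_l\pi_l,\qquad \max_l\pi_l\le2\sqrt{K_0\rho}.$$

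Fix $i$ and divide the other indices into consecutive blocks of size $N$. If $\pi_l>0$, block $l$ is complete and all its eigenvalues are at least $c_{lN+1}$. Hence
$$H_i^{-1}\succeq\Big(\xi+\tfrac12\sum_l\pi_l(1-\chi_l)\Big)I,$$
where the $\chi_l$ are independent indicators with means at most $e^{-n}$.

If $\xi\ge1/4$, then $\|H_i\|\le4$. Otherwise $\Pi\ge1/4$, and $\|H_i\|\le16$ unless $\sum_l\pi_l\chi_l>\Pi/2$. Markov's inequality bounds the probability of this event by $2e^{-n}$. Hoeffding's inequality, with $\sum_l\pi_l^2\le\Pi\max_l\pi_l$, bounds it by $\exp\{-1/(K\sqrt\rho)\}$. The geometric mean of the two bounds gives
$$\mathbb P(\|H_i\|>16)\le K\eta^8,\qquad \eta:=(\rho/n)^2.\tag{18}$$

*Step 2: the bound when $\rho\le\rho_0$.* Use a superscript $+$ for the model with noise $\xi+\eta$. By Lemma B.1(4), $\rho^+\le\rho\le1/4$ and $1\le\ell^+\le1+2\eta$. Since $\|H_i^+\|\le\min\{\|H_i\|,1/\eta\}$, equation (18) gives $\mathbb E\|H_i^+\|^8\le K$. So (17) applies with $B=K$:
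$$|\Delta^+-\bar\Delta^+|\le K\Gamma^+/n\le K\Gamma/n.$$

We now undo the perturbation.

- Each factor $(nc_i+\ell)^{-1}$ or $(nc_i+\ell_0)^{-1}$ changes by a relative amount $O(\eta)$. Thus $|\bar\Delta^+-\bar\Delta|\le K\eta\Gamma$.
- By (7), $0\le\partial_\xi L_{\rm lin}\le1+4\rho$. Thus $|L_{\rm lin}^+-L_{\rm lin}|\le2\eta$.
- If $\|H_i\|\le16$, then $q_i^+\le q_i\le(1+16\eta)q_i^+$, so $0\le f_i(q_i)-f_i(q_i^+)\le16\eta$. By (10) and (18), $|L_{\rm ridge}^+-L_{\rm ridge}|\le K\eta\ell_0$.

Because $c_i\le\ell_0$, we have $\ell_0\le(n+1)\ell_1=(n+1)(1+\Gamma)$. Lemma B.1(2) now gives
$$\eta\ell_0\le2\rho^2(1+\Gamma)/n\le6\Gamma/n.$$
All three changes are $O(\Gamma/n)$. This proves (3) when $\rho\le\rho_0$.

*Step 3: the bound when $\rho>\rho_0$.* Here $\ell_1=\ell+\Gamma\le K\Gamma$ by Lemma B.1(2), and $T\le\ell/n$. By Lemma B.2, it suffices to prove
$$|L_{\rm ridge}-\ell|\le K\theta\ell_1,\qquad \theta=n^{-\alpha},\quad \alpha=\frac1{3\beta+1}.\tag{19}$$
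Normalize $\ell_1=1$ and now put $\eta=\theta^3$, so that $\eta^{-\beta}/n=\theta$. If $\xi\ge\eta$, Proposition B.3 with $B=1/\eta$ proves (19).

Assume $\xi<\eta$, and show the spectrum and the noise as arguments. For any spectrum $\tilde c\le c$ coordinatewise, monotonicity in the spectrum and Lemma B.1(4) give $\ell_1(\tilde c,\eta)\le3$. Proposition B.3 with $B=3/\eta$ yields
$$|L_{\rm ridge}(\tilde c,\eta)-\ell(\tilde c,\eta)|\le K\theta,\qquad \mathbb Et(\tilde c,\eta)\le Kn/\ell(\tilde c,\eta).\tag{20}$$
We also use the formula
$$L_{\rm ridge}=\xi+\mathbb E\operatorname{Tr}\Big(C^{-1}+\xi^{-1}\sum_{h\le n}z^{(h)}z^{(h)\top}\Big)^{-1},\qquad z^{(h)}=C^{-1/2}x^{(h)}.$$
It shows that $L_{\rm ridge}$ increases in $\xi$ and in each $c_i$.

For the upper bound, Lemma B.1(3)–(4) gives $(\ell^2)'\le6\ell_1\le18$ on $[\xi,\eta]$. Therefore
$$L_{\rm ridge}(c,\xi)\le L_{\rm ridge}(c,\eta)\le\ell+\sqrt{18\eta}+K\theta\le\ell+K\theta .$$

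The lower bound is trivial if $\ell<4\theta$, so assume $\ell\ge4\theta$. Set
$$\tilde c_i=\frac{c_i}{1+n\theta c_i}\le\frac1{n\theta},\qquad \tilde\ell=\ell(\tilde c,\xi)\le\ell\le1,\qquad \frac1s=\frac1{\tilde\ell}+\theta .$$
The fixed-point equation for $\tilde c$ reads $\tilde\ell=\phi(s)$. Hence $\phi(s)/s-1=\theta\tilde\ell\le\theta$. The function $x\mapsto\phi(x)/x$ is convex and equals $1$ at $\ell$. By Lemma B.1(3), its slope there is $-(1-\rho)/\ell\le-1/3$. Thus $\ell-s\le3\theta$, and
$$\ell(\tilde c,\eta)\ge\tilde\ell\ge s\ge\ell-3\theta\ge\theta .$$

In the model with spectrum $\tilde c$, raising the noise from $\xi$ to $\eta$ decreases every $f_i(q_i)$. By the second identity of (10), the total decrease is at most $\eta\,t(\tilde c,\eta)$. The first identity of (10) and (20) then give
$$L_{\rm ridge}(\tilde c,\eta)-L_{\rm ridge}(\tilde c,\xi)\le\eta+\frac{\eta}{n\theta}\cdot\frac{Kn}{\theta}\le K\theta .$$
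Consequently
$$L_{\rm ridge}(c,\xi)\ge L_{\rm ridge}(\tilde c,\xi)\ge\ell(\tilde c,\eta)-K\theta\ge\ell-K\theta.$$
This proves (19) and completes the proof of (3).

*Step 4: the components.* Let $R=\Delta-\bar\Delta$, viewed as a function of the noise. By Lemma B.1(4), $\varepsilon$ and $\Gamma$ are nonincreasing. So $|R|\le K\varepsilon\Gamma$ on $[\xi,2\xi]$, where the right side is evaluated at $\xi$.

By (1) and (3), $\xi^2\Delta''\le12\Delta\le K\Gamma$. Both $\Gamma$ and $\Lambda$ are positive combinations, with coefficients free of $\xi$, of products of three factors of the form $(nc_i+\ell)^{-1}$ or $(nc_i+\ell_0)^{-1}$. By Lemma B.1(4), each such factor $\psi$ satisfies $\xi|\psi'|\le\psi$ and $\xi^2|\psi''|\le4\psi$. Hence $\xi^2|R''|\le K\Gamma$ on $[\xi,2\xi]$.

Taylor's formula with step $\sqrt\varepsilon\,\xi$ gives $\xi|R'(\xi)|\le K\sqrt\varepsilon\,\Gamma$. Since $\Delta_V=\xi\Delta'$ by (1), this and (3) prove (4). ∎

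### B.5 Proof of Proposition 5.2

As $\xi\to\infty$,
$$\xi^3\Gamma\to n^2\Big(\sum_ic_i^2\Big)^2,\qquad \xi^3\Lambda\to n^2\sum_ic_i^4.$$
If the sixth moment is infinite, (8) gives $\xi^3\Delta\to\infty$. This proves item 2.

For Gaussian features, use $\int s^2d\mu_i=\mathbb E\|\bar X^\top\bar X\mathbf z_i\|^2/n$. With $P_i=\sum_{j\ne i}c_j$, the chi-square moments give
$$\int s^2d\mu_i=(n+2)(n+4)c_i^2+2(n+2)c_iP_i+P_i^2+(n+1)\sum_{j\ne i}c_j^2 .$$
Since $m_i=(n+2)c_i+P_i$, we obtain $\operatorname{Var}(\mu_i)=(n+1)\sum_jc_j^2+(n+3)c_i^2$. By (8),
$$\xi^3\Delta\to n(n+1)\Big(\sum_ic_i^2\Big)^2+n(n+3)\sum_ic_i^4 .$$
Dividing by the limit of $\xi^3(\Gamma+\Lambda)$ proves item 1. ∎

### B.6 Proofs of Corollaries 5.3 and 5.4

*Corollary 5.3.* For $c_i=\nu\xi/d$ and $\gamma=d/n$,
$$\phi(s)=\xi+\frac{\nu\xi s}{\nu\xi/\gamma+s}.\tag{21}$$
Then $\ell_1/\xi-1$ is the first term of (5), and $\ell/\xi-1=e$. Thus $\Gamma=\xi\Delta_{\rm adapt}(\gamma,\nu)$. Equation (9) gives $\Lambda/\Gamma=1/d+a_1^2/n$, so the first claim follows from (3).

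For a general spectrum,
$$\Gamma=\sum_ic_i\{a_i-G(a_i)\},\qquad G(a)=\frac{a\ell}{a\ell+(1-a)\ell_0}.$$
The function $G$ is convex on $[0,1]$. With $\bar a=\sum_ic_ia_i/\operatorname{Tr}C$, Jensen's inequality gives $\Gamma\le\nu\xi\{\bar a-G(\bar a)\}$. Choose $\gamma>0$ so that $\nu\xi/\gamma=\bar a\ell/(1-\bar a)$. Since $\ell=\xi+\nu\xi(1-\bar a)$, the map (21) also has fixed point $\ell$. The upper bound therefore equals $\xi\Delta_{\rm adapt}(\gamma,\nu)$. ∎

*Corollary 5.4.* By Lemma B.1(2),
$$\{\min(1,\kappa-1)-1/n\}\,\Gamma\le\bar\Delta\le(1+2\kappa)\Gamma.$$
For large $n$, Theorem 5.1 and Lemma B.1(3) thus give $\Delta\asymp\Gamma\asymp\ell_1-\ell_2$. By (7) and $c_i\le\ell_0$,
$$L_{\rm lin}-\xi=\sum_ic_i\frac{(\kappa-2)c_i+\ell_0}{(n+\kappa-2)c_i+\ell_0}\asymp\ell_1-\xi .$$
Items 2 and 3 follow on dividing $\Delta$ by $L_{\rm lin}$ and by $L_{\rm lin}-\xi$.

For item 1, note that
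$$\ell_1-\ell_2=(\ell_0-\ell_1)\sum_i\frac{nc_i^2}{(nc_i+\ell_0)(nc_i+\ell_1)},\qquad \ell_0-\ell_1=\sum_i\frac{nc_i^2}{nc_i+\ell_0}\in[\ell_0v,\ell_0].$$
The first sum lies between $v$ and $v\ell_0/\ell_1$. By Lemma B.1(3), $\ell_0v^2\le\Gamma\le3\ell_0^2v/\ell_1$. Since also $\Gamma\le\ell_1$,
$$v^2\le\Gamma/\ell_0\le\sqrt{3v},$$
which proves item 1. ∎
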